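# Exact Community Recovery over Signed Graphs in One Pass with Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the signed stochastic block model (SSBM) with two equal-sized communities and logarithmic degrees. Wang, Wang and So recover the communities down to the information-theoretic limit with $\mathcal O(\log n/\log\log n)$ passes over a stored graph, which occupies $\Theta(n\log^2 n)$ bits. We show that one pass over the edges in random order and $\mathcal O(n)$ bits of memory suffice. Our algorithm runs in $\mathcal O(n\log n)$ time and needs no model parameters. Its memory is optimal up to a constant factor, and its failure probability has the best exponent that any estimator can attain. We also prove that the random order is essential. Near the limit, a one-pass algorithm with polynomially small failure probability needs $\Omega(n\log^2 n)$ bits if an adversary orders the edges.

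## 1 INTRODUCTION

A signed graph records friendly relations by positive edges and hostile ones by negative edges. Such a graph often splits into two camps, with mostly positive edges inside each camp and mostly negative edges between them. The SSBM is a standard random model of this situation. When degrees are of order $\log n$, a divergence $D$ of the model parameters decides whether the camps can be recovered exactly, and the limit is $D=2$ (Jog and Loh, 2015; Yun and Proutiere, 2016).

Wang, Wang and So (2022, Theorem 1 and Corollary 1) reach this limit by power iterations followed by generalized power iterations. Their method takes $\mathcal O(\log n/\log\log n)$ iterations, each of which traverses the whole graph. It runs in $\mathcal O(n\log^2n/\log\log n)$ time and fails with probability $n^{-\Omega(1)}$.

In this paper, we ask whether the graph must be stored or revisited at all. Near the limit, one cannot discard a fixed fraction of the edges. On the other hand, $\mathcal O(n)$ bits hold neither one neighbor per node nor one degree counter per node. We show that they are nevertheless enough.

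### 1.1 Related Works

For unsigned graphs, the exact recovery threshold is due to Abbe, Bandeira and Hall (2016) and Mossel, Neeman and Sly (2015). The SSBM is a labeled block model. For that class, Yun and Proutiere (2016) gave an optimal algorithm with running time $n\,\mathrm{polylog}(n)$. Ariu, Proutiere and Yun (2025) attained the optimal exponent for the expected number of errors in $\mathcal O(n\log^3n)$ time without knowing the parameters. Gaudio and Liu (2024) reached the threshold by a spectral method. All of these algorithms use the graph repeatedly. We borrow from this literature the scheme of computing rough labels from a small share of the edges and refining them with the rest (Abbe, Bandeira and Hall, 2016; Abbe and Sandon, 2015).

The closest work on memory is by Yun, Lelarge and Proutiere (2014), who stream the columns of an unsigned adjacency matrix. They obtain a vanishing fraction of errors with $\mathcal O(n)$ bits when the degrees are $\omega(\log n)$, and they ask for the optimal memory requirement. Their guarantee does not reach the exact recovery threshold. Our first stage follows their plan of clustering a few nodes through indirect connections and then extending the labels. We use longer connections, built in successive windows of the stream as in the random walk simulation of Kallaugher, Kapralov and Price (2022). Wu et al. (2021) study local streaming algorithms for bounded degrees and arriving nodes.

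Our second stage stores reflected random walks. These are classical in change detection (Page, 1954) and in testing with finite memory (Hellman and Cover, 1970). What we add is a moving barrier that keeps the full Chernoff exponent while the walk typically stays bounded.

Recent streaming lower bounds concern the detection of planted structures (Garg et al., 2026) and finding large cuts in worst-case graphs (Liu et al., 2026). Ours is a one-way communication argument in the spirit of Gavinsky et al. (2007). We know of no earlier one-pass algorithm that reaches the exact recovery threshold in the logarithmic degree regime with $o(n\log^2 n)$ bits, even for unsigned graphs.

### 1.2 Main Contributions

(1) We give a parameter-free algorithm that achieves exact recovery for every $D>2$ in one pass over a randomly ordered stream. It uses $\mathcal O(n)$ bits and $\mathcal O(n\log n)$ time, and it fails with probability at most $n^{2-D+o(1)}$ (Theorem 1).

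(2) We show that the order of the memory and the exponent $2-D$ are both optimal (Proposition 1).

(3) We prove that under adversarial order, $S$ bits force a failure probability of at least $\exp(-\mathcal O(1+S/(n\log n)))$. This holds on an open set of parameters that contains the whole surface $D=2$ (Theorem 2).

### 1.3 Notation

Logarithms are natural, $[k]=\{1,\dots,k\}$, and $\mathrm{sign}(0)=1$. We identify the signs $\pm$ with $\pm1$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Implied constants and the constants $C,C_1,C_2$ depend only on the model parameters, and $n$ is even and sufficiently large. An event is *overwhelming* if it has probability $1-n^{-\omega(1)}$. Throughout,
$$\ell=\log n,\quad J=\lceil \ell\rceil,\quad g=\lceil \ell^{1/8}\rceil,\quad T=g^4,\quad m=\lfloor n/g^{30}\rfloor .$$
In particular, $T=\Theta(\sqrt{\ell})$.

## 2 PRELIMINARIES AND MAIN RESULTS

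### 2.1 Signed Stochastic Block Model and Edge Streams

**Definition 1 (SSBM).** Let $\mathbf x\in\{\pm1\}^n$ satisfy $\sum_v x_v=0$, and let $\mathcal V_1,\mathcal V_2$ be the sets of nodes labeled $1$ and $-1$. Node pairs are independent. A pair inside a community is a positive edge with probability $\alpha^+\ell/n$, a negative edge with probability $\alpha^-\ell/n$, and absent otherwise. For a pair across communities, the two probabilities are $\beta^+\ell/n$ and $\beta^-\ell/n$. We call the resulting graph $\mathcal G$.

We keep the assumption of Wang, Wang and So.

**Assumption 1.** The parameters are constants with $\alpha^+>\beta^+>0$ and $\beta^->\alpha^->0$.

Put $(a_+,b_+)=(\alpha^+,\beta^+)$ and $(a_-,b_-)=(\beta^-,\alpha^-)$. Then $\{u,v\}$ is an edge of sign $\sigma$ with probability $a_\sigma\ell/n$ if $\sigma x_ux_v=1$, and with probability $b_\sigma\ell/n$ otherwise. Define
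$$D=\sum_{\sigma}(\sqrt{a_\sigma}-\sqrt{b_\sigma})^2,\qquad \theta_\sigma=\tfrac12\log\frac{a_\sigma}{b_\sigma},\qquad \kappa_\sigma=\frac{a_\sigma-b_\sigma}{4}.$$

A *one-pass algorithm* knows $n$, receives the signed edges one at a time, and then outputs a vector $\hat{\mathbf x}$. It *fails* if $\hat{\mathbf x}\ne\pm\mathbf x$. Its memory is the number of bits it holds, including the output. We measure time on a word RAM with $\Theta(\log n)$-bit words, on which drawing a uniform integer from a range of size $n^{\mathcal O(1)}$ takes one step.

### 2.2 Capped Likelihood Scores

Suppose that $\mathbf z$ is close to $\mathbf x$. The likelihood test for a node $v$ sums $\sigma z_uz_v$ over its edges of each sign $\sigma$ and combines the two sums with weights $\theta_\sigma$. Each sum fluctuates by about $\sqrt{\ell}$, so storing all of them takes order $n\log\log n$ bits.

We instead cap each running sum at half the average sum over all nodes, and we store only its distance to the cap. A correctly labeled node drifts upward twice as fast as the cap, so its distance is typically $\mathcal O(1)$. The cap also rises fast enough to preserve the error exponent. The reason is the inequality
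$$h_\sigma:=\tfrac12(\sqrt{a_\sigma}-\sqrt{b_\sigma})^2=2\kappa_\sigma\tanh(\theta_\sigma/2)\le\kappa_\sigma\theta_\sigma .\tag{1}$$

### 2.3 Streaming Algorithm and Its Recovery Guarantee

The first stage finds $\mathbf z$ from a vanishing fraction of the stream. It discards negative edges and orients each positive edge by a fair coin, which turns it into an *arc*.

A *coloring* is a partial map $\phi$ from nodes to colors. The routine Grow reads the next $nT$ arcs and builds a new coloring $\phi'$, initially empty. Whenever it reads an arc $(u,v)$ such that $\phi(u)$ is defined and $\phi'(v)$ is not, it sets $\phi'(v)=\phi(u)$. At the end, it replaces $\phi$ by $\phi'$.

> **Algorithm 1 (First stage).**
> 1. Draw a uniformly random set $\Gamma$ of $m$ seed nodes. Give each seed $c$ the color $c$.
> 2. Apply Grow five times. Uncolor every color class with more than $2T^5$ nodes. Let $\mathbf N\in\mathbb Z^\Gamma$ list the class sizes.
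> 3. Read $nT$ arcs. Let $B_{cc'}$ count those that go from color $c$ to color $c'$.
> 4. Set $\mathbf Q=n(\mathbf B+\mathbf B^\top)-2T\mathbf N\mathbf N^\top$ and $R=g^{10}$. Draw $\mathbf y$ uniformly from $[2^R]^\Gamma$ and compute $\mathbf Q^R\mathbf y$ exactly. Replace each color $c$ by $\mathrm{sign}((\mathbf Q^R\mathbf y)_c)$.
> 5. Apply Grow twice.
> 6. Split the nodes into $g$ groups of nearly equal size. For each group in turn, read $nT/g$ arcs. For each $v$ in the group, let $z_v$ be the sign of the sum of $\phi(u)$ over those arcs $(u,v)$ with $u$ colored.

The second stage reads the rest of the stream.

> **Algorithm 2 (Second stage).**
> 1. Set $A_\sigma$, $\bar A_\sigma$, $K_\sigma$ and $W_v^\sigma$ to zero for both signs $\sigma$ and all nodes $v$.
> 2. For each remaining edge $\{u,v\}$, with sign $\sigma$:
>    - (a) Increment $A_\sigma$ if $\sigma z_uz_v=1$, and increment $\bar A_\sigma$ otherwise.
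>    - (b) If $A_\sigma-\bar A_\sigma\ge n(K_\sigma+1)$, increment $K_\sigma$ and all $n$ counters $W^\sigma_w$.
>    - (c) For $w\in\{u,v\}$, set $W_w^\sigma\leftarrow\max\{W_w^\sigma-\sigma z_uz_v,\,0\}$.
> 3. Let $\hat\theta_\sigma$ be a multiple of $1/J$ within $1/J$ of $\frac12\log(A_\sigma/\bar A_\sigma)$. Define $Z_v=z_v\sum_\sigma\hat\theta_\sigma(K_\sigma-W^\sigma_v)$.
> 4. Output $\hat x_v=1$ for the $n/2$ nodes with the largest $Z_v$, and $\hat x_v=-1$ for the others.

Ties are broken arbitrarily. If the stream ends during the first stage, or if some $\hat\theta_\sigma$ is undefined, the output is arbitrary. The counters are stored with variable length, as described in Appendix B.3.

**Theorem 1.** *Suppose that Assumption 1 holds and that the edges arrive in uniformly random order. Then Algorithms 1 and 2, run in succession, have the following properties.*

*(i) With probability $1-n^{-\omega(1)}$, they use $\mathcal O(n)$ bits of memory and $\mathcal O(n\log n)$ time.*

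*(ii) They fail with probability at most $n^{2-D}e^{C\sqrt{\log n}}$. In particular, they achieve exact recovery whenever $D>2$.*

*(iii) The expected number of misclassified nodes, up to a global sign, is at most $n^{1-D/2}e^{C\sqrt{\log n}}$.*

A stored edge list can be shuffled in linear time. Hence no assumption on the order is needed in the setting of Wang, Wang and So.

**Corollary 1.** *Suppose that Assumption 1 holds, $D>2$, and $\mathcal G$ is stored in memory. Then $\pm\mathbf x$ can be found in $\mathcal O(n\log n)$ time, without knowledge of the parameters, with probability at least $1-n^{2-D+o(1)}$.*

### 2.4 Lower Bounds

In this subsection, $\mathbf x$ is uniform among balanced vectors. Algorithms may know the parameters, and their random bits are free.

**Proposition 1.** *Suppose that Assumption 1 holds.*

*(i) If $D\ge2$, every estimator based on $\mathcal G$ fails with probability at least $n^{2-D-o(1)}$.*

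*(ii) A one-pass algorithm that succeeds with probability at least $1/2$ needs $n-\mathcal O(\log n)$ bits.*

Wang, Wang and So state their theorem for $D\ge2$, but the proof of their Lemma 4 uses $D>2$. Part (i) shows that a failure probability of $n^{-\Omega(1)}$ is impossible at $D=2$. Thus Corollary 1 covers every case in which their conclusion can hold.

For adversarial orders, define
$$D_*=\sum_\sigma\max\Big\{0,\ a_\sigma+b_\sigma-2\sqrt{b_\sigma(a_\sigma+b_\sigma)}\Big\}.$$
We always have $D_*<D$, so the open condition $D_*<2$ holds on a neighborhood of the surface $D=2$. It also holds, however large $D$ is, if $a_\sigma\le3b_\sigma$ for both signs.

**Theorem 2.** *Suppose that Assumption 1 holds and $D_*<2$. There is a randomized rule that orders the edges given $(\mathbf x,\mathcal G)$, under which every one-pass algorithm with $S$ bits of memory fails with probability at least*
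$$\exp\Big(-C\Big(1+\frac{S}{n\log n}\Big)\Big).$$

Storing the graph takes $\mathcal O(n\log^2n)$ bits. So when $D_*<2<D$, the memory needed for failure probability $n^{-\Omega(1)}$ is $\Theta(n)$ in random order and $\Theta(n\log^2n)$ in adversarial order.

## 3 PROOFS OF MAIN RESULTS

This section states the intermediate results, and the appendices prove them. Assumption 1 is in force throughout. We realize the random order by giving each node pair an independent uniform arrival time in $[0,1]$. The algorithm does not see these times.

### 3.1 Analysis of the First Stage

Let $\lambda=(a_+-b_+)/(a_++b_+)\in(0,1)$. In the *ideal model* $\mathbb P_0$, the arcs are independent, and each equals $(u,v)\in[n]^2$ with probability $(1+\lambda x_ux_v)/n^2$. Algorithm 1 reads $9nT$ arcs, which is few enough to compare the two models.

**Lemma 1.** *Let $\mathcal E$ be an event determined by the first $9nT$ arcs and by $\Gamma$ and $\mathbf y$. The probability that the stream contains $9nT$ arcs and $\mathcal E$ occurs is at most $n^{\mathcal O(1)}\mathbb P_0(\mathcal E)$.*

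For a coloring $\phi$, let $N_c$ be the size of class $c$ and let $s_c=\sum_{\phi(u)=c}x_u$. One call of Grow multiplies these by about $T$ and $\lambda T$, respectively.

**Lemma 2.** *Fix a coloring with $k\le n$ colors and $N$ colored nodes. Under $\mathbb P_0$, with overwhelming probability, the values $N'_c,s'_c$ after Grow satisfy*
$$\sum_c\big(|N_c'-TN_c|+|s_c'-\lambda Ts_c|\big)\le \frac{4T^2N^2}{n}+2\sqrt{kTN}+n^{2/3}.$$

After five calls, the classes are large enough that the arcs between them reveal the labels of the seeds. They are still small enough to store. Let $\tau_0$ be the arrival time of the last arc read by Algorithm 1.

**Proposition 2.** *With overwhelming probability, Algorithm 1 uses $\mathcal O(n)$ bits and $\mathcal O(n\ell)$ time, and the following hold: $\tau_0\le C/T$; every node meets at most $T^3$ edges up to time $\tau_0$; and $\mathbf z$ differs from $\mathbf x$ or from $-\mathbf x$ in at most $n/\ell^3$ nodes.*

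### 3.2 Analysis of the Second Stage

In this subsection and in Appendix B, we condition on a history up to $\tau_0$ with the three properties in Proposition 2. All bounds are uniform over such histories. The vectors $\pm\mathbf x$ define the same model, so we may assume that $\mathbf z$ is close to $\mathbf x$.

Divide $(\tau_0,1]$ into $J$ equal consecutive *cells*, and regard $\tau_0$ as part of cell 1. Put $\gamma=\ell(1-\tau_0)/J$. Then $1/2\le\gamma\le1$ and $\gamma J=\ell-\mathcal O(T)$.

**Lemma 3.** *With overwhelming probability, the following hold: $K_\sigma(t)=\gamma\kappa_\sigma j+\mathcal O(1)$ for all $j$ and all times $t$ in cell $j$; $\hat\theta_\sigma=\theta_\sigma+\mathcal O(1/J)$; and every node meets at most $T^3$ edges after $\tau_0$.*

The next two propositions show that the cap preserves the error exponent and keeps the counters short.

**Proposition 3.** *There are random variables $M_v$ such that $x_vZ_v\ge M_v-\mathcal O(T)$ for all $v$ on the event of Lemma 3, and*
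$$\mathbb E e^{-M_v}\le n^{-D/2}e^{\mathcal O(T)},\qquad \mathbb Ee^{-M_u-M_v}\le n^{-D}e^{\mathcal O(T)}\quad(u\ne v).$$

**Proposition 4.** *Algorithm 2 can be implemented so that it uses $\mathcal O(n)$ bits and $\mathcal O(n\ell)$ time with overwhelming probability.*

Theorem 1 follows from these results in Appendix C.

### 3.3 Analysis of Adversarial Orders

The adversary first sends edges that are pure noise, except at two hidden nodes of opposite labels. The later edges say nothing about which of the two is which. The algorithm must therefore remember many early neighbors of a typical node.

To arrange this, we slightly alter the model at the two nodes. Since $D_*<2$, we can choose $0<\delta_\sigma<\min\{b_\sigma,(a_\sigma-b_\sigma)/2\}$, close to the upper end, such that
$$c_\sigma:=\sqrt{\delta_\sigma^2+a_\sigma b_\sigma}\quad\text{satisfies}\quad \tilde D:=\sum_\sigma(a_\sigma+b_\sigma-2c_\sigma)<2 .$$
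Put $\tilde a_\sigma=c_\sigma+\delta_\sigma$ and $\tilde b_\sigma=c_\sigma-\delta_\sigma$. Under the *planted law* $\tilde{\mathbb P}$, we draw $\mathbf x$ and then a uniform $(u_0,v_0)\in\mathcal V_1\times\mathcal V_2$. A node pair is *special* if it has exactly one endpoint in $\{u_0,v_0\}$. Special pairs use the parameters $\tilde a_\sigma,\tilde b_\sigma$, and all other pairs use $a_\sigma,b_\sigma$.

**Lemma 4.** *There is a constant $\eta>0$ such that $\tilde{\mathbb E}f\le C(\mathbb Ef)^{\eta/4}$ for every function $f(\mathbf x,\mathcal G)$ with values in $[0,1]$.*

**Proposition 5.** *The law $\tilde{\mathbb P}$ can be extended by an ordering of the edges, under which every one-pass algorithm with $S$ bits fails with probability at least $\exp(-\mathcal O(1+S/(n\ell)))$.*

Theorem 2 follows from these results in Appendix D.

## 4 CONCLUSION

Exact recovery in the SSBM is possible for every $D>2$ with one pass, a constant number of bits per node, and constant amortized time per edge. The failure exponent is the same as with unlimited resources. Near the limit, an adversarial order raises the memory needed for polynomially small failure probability to the order of the size of the graph.

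Our guarantees are asymptotic. The first stage is tuned for a short proof and needs very large $n$, and we report no experiments. We leave open the memory needed at $D=2$, adversarial orders with $D_*\ge2$, and models with more than two communities.

# SUPPLEMENTARY MATERIAL

We use the standard inequalities of Chernoff, Hoeffding, McDiarmid, Weyl and Davis–Kahan, together with three further facts.

- **Poissonization.** A Poisson variable of integer mean $k$ equals $k$ with probability at least $1/(e\sqrt k)$. So for $k\le n^{\mathcal O(1)}$, an event that is overwhelming for a Poisson($k$) number of independent arcs is also overwhelming for exactly $k$ arcs.
- **Matrix Bernstein** (Tropp, 2012, Theorem 1.6). Let $\mathbf X_i$ be independent centered $m\times m$ matrices of norm at most $L$. Suppose that $\sum\mathbb E\mathbf X_i\mathbf X_i^\top$ and $\sum\mathbb E\mathbf X_i^\top\mathbf X_i$ have norm at most $V$. Then $\mathbb P(\|\sum\mathbf X_i\|\ge t)\le2m\exp(-t^2/(2V+2Lt/3))$.
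- **Finner's inequality** (Finner, 1992). Let $F_i\ge0$ be functions of independent variables, each of which affects at most two of the $F_i$. Then $\mathbb E\prod F_i\le\prod(\mathbb EF_i^2)^{1/2}$.

## A Proofs in Section 3.1

### A.1 Proof of Lemma 1

Let $k=9nT$. Let $p_e$ be the probability that the pair $e$ is a positive edge, and put $\Lambda_0=n\ell(a_++b_+)/4$. Then $\sum_ep_e=\Lambda_0-\mathcal O(\ell)$.

Fix distinct pairs $e_1,\dots,e_k$. The sum of $p_e$ over all other pairs is $\Lambda=\Lambda_0(1-\mathcal O(k/n^2))$. Integrating over the arrival time of $e_k$, the probability that $e_1,\dots,e_k$ are the first $k$ positive edges, in this order, is
$$\prod_ip_{e_i}\int_0^1\frac{t^{k-1}}{(k-1)!}\prod_{e\notin\{e_i\}}(1-tp_e)\,dt\le\prod_ip_{e_i}\int_0^\infty\frac{t^{k-1}e^{-t\Lambda}}{(k-1)!}\,dt=\prod_i\frac{p_{e_i}}{\Lambda}.$$
Prescribing the orientations contributes a factor $2^{-k}$. Under $\mathbb P_0$, each orientation of $e$ has probability $p_e/(2\Lambda_0)$. So the ratio of the two probabilities is at most
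$$(\Lambda_0/\Lambda)^k=e^{\mathcal O(k^2/n^2)}=e^{\mathcal O(T^2)}=n^{\mathcal O(1)}.\qquad\square$$

### A.2 Proof of Lemma 2

Poissonize the window. The sequences of arcs entering different nodes are then independent, and hence so are the values $\phi'(v)$. The number of arcs from color $c$ to $v$ is Poisson with mean
$$\Lambda_{v,c}=\frac Tn(N_c+\lambda x_vs_c).$$
Also $\Lambda_v:=\sum_c\Lambda_{v,c}\le2TN/n$. Therefore
$$\Big(1-\frac{2TN}{n}\Big)\Lambda_{v,c}\le\mathbb P(\phi'(v)=c)=\Lambda_{v,c}\frac{1-e^{-\Lambda_v}}{\Lambda_v}\le\Lambda_{v,c}.$$

Since $\sum_vx_v=0$, we have $\sum_v\Lambda_{v,c}=TN_c$ and $\sum_vx_v\Lambda_{v,c}=\lambda Ts_c$. So the means of $N'_c$ and $s'_c$ are within $2T^2NN_c/n$ of $TN_c$ and $\lambda Ts_c$, respectively. Both variances are at most $TN_c$.

By Cauchy–Schwarz, the sum in the lemma has mean at most $4T^2N^2/n+2\sqrt{kTN}$. Changing one $\phi'(v)$ changes this sum by at most 4. By McDiarmid's inequality, it exceeds its mean by $n^{2/3}$ with probability at most $\exp(-n^{1/3}/8)$. $\square$

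### A.3 Proof of Proposition 2

Degrees have mean $\mathcal O(\ell)$ and $T^3\ge\ell^{3/2}$. By Chernoff's bound, it is overwhelming that all degrees are at most $T^3$ and that $\mathcal G$ has $\mathcal O(n\ell)$ edges. For large $C$, the number of positive edges that arrive by time $C/T$ has mean at least $18nT$. So $\tau_0\le C/T$ is also overwhelming.

By Lemma 1, we may prove the remaining claims under $\mathbb P_0$. Each step below holds with overwhelming probability, given the earlier ones.

*Steps 1 and 2.* Hoeffding's inequality for sampling without replacement gives $\sum_{c\in\Gamma}x_c=o(m)$. After $j$ calls of Grow, let
$$\epsilon_j=\sum_{c\in\Gamma}\big(|N_c-T^j|+|s_c-(\lambda T)^jx_c|\big).$$
We have $\epsilon_0=0$. Suppose that $j\le4$ and $\epsilon_j=o(mT^j)$. Then $N\le2mT^j$, and $mT^5/n\le g^{-10}$. Lemma 2 gives
$$\epsilon_{j+1}\le T\epsilon_j+o(mT^{j+1})=o(mT^{j+1}).$$
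Hence $\epsilon_5=o(mT^5)$.

A class removed in step 2 contributes more than $T^5$ to this sum before its removal, and at most $2T^5$ after it. So the sum remains $o(mT^5)$. Now $|s_c|\le N_c\le2T^5$ for all $c$, and therefore
$$\|\mathbf s-(\lambda T)^5\mathbf x_\Gamma\|^2=o(mT^{10}).\tag{2}$$

*Step 3.* Put $\Delta=mT^{11}/n=(1+o(1))g^{14}$. The matrix $\mathbf B$ is a sum of $nT$ independent matrices, each of which is zero or has a single nonzero entry, equal to 1. Its mean is
$$\mathbb E\mathbf B=\frac Tn(\mathbf N\mathbf N^\top+\lambda\mathbf s\mathbf s^\top),$$
which has row and column sums at most $8\Delta$. Apply matrix Bernstein with $L=2$ and $V=8\Delta$. It gives $\|\mathbf B-\mathbb E\mathbf B\|\le\Delta/g$, except with probability $2me^{-\Omega(g^{12})}=n^{-\omega(1)}$. Consequently,
$$\|\mathbf Q-2\lambda T\mathbf s\mathbf s^\top\|\le2n\Delta/g,\qquad 2\lambda T\|\mathbf s\|^2=(2+o(1))\lambda^{11}n\Delta .$$
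By Weyl's inequality, every other eigenvalue of $\mathbf Q$ has modulus $\mathcal O(1/g)$ times the largest one. By the Davis–Kahan theorem and (2), a leading unit eigenvector $\mathbf w$ is within $o(1)$ of $\mathbf x_\Gamma/\sqrt m$.

*Step 4.* Some coordinate has $|w_c|\ge1/\sqrt m$. Given the other entries of $\mathbf y$, at most one value of $y_c$ makes $|\mathbf w^\top\mathbf y|<1/(2\sqrt m)$. This event therefore has probability at most $2^{-R}=n^{-\omega(1)}$.

Otherwise, since $\|\mathbf y\|\le2^R\sqrt m$, the angle between $\mathbf Q^R\mathbf y$ and the line of $\mathbf w$ has tangent at most $2m2^R(\mathcal O(1/g))^R=o(1)$. After replacing $\mathbf x$ by $-\mathbf x$ if necessary, all but $o(m)$ seeds thus receive their true sign. The two new colors $c=\pm1$ satisfy
$$N_c=(\tfrac12+o(1))mT^5,\qquad s_c=(\tfrac c2+o(1))m(\lambda T)^5 .$$

*Steps 5 and 6.* Since $mT^7=(1+o(1))n/g^2$, two more applications of Lemma 2 give
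$$N_c=(\tfrac12+o(1))\frac n{g^2},\qquad s_c=(\tfrac c2+o(1))\lambda^7\frac n{g^2}.$$
Poissonize the window of one group, which has length $ng^3$. The numbers of arcs from color $c$ to node $v$ are independent Poisson variables with means
$$\frac{g^3}{n}(N_c+\lambda x_vs_c)=\frac g2\big(1+\lambda^8cx_v+o(1)\big).$$
So the nodes of the group err independently, each with probability $e^{-\Omega(g)}$. By Hoeffding's inequality in each group, there are at most $ne^{-\Omega(g)}+gn^{2/3}\le n/\ell^3$ errors in total.

*Resources.* Recall that $\ell\le g^8$. While the colors are seeds, there are $\mathcal O(n/g^{10})$ colored nodes. We keep them in a balanced search tree, which takes $o(n)$ bits, and we mark them in an $n$-bit array. The trees are consulted only for arcs with a colored tail. Tails are uniform, so by Chernoff's bound there are $\mathcal O(n/g^6)$ such arcs per window. They cost $\mathcal O(ng^2)$ time.

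The matrix $\mathbf B$ is kept as a list of $\mathcal O(m\Delta)=\mathcal O(n/g^{16})$ color pairs, again by Chernoff's bound. The entries of $\mathbf Q$ are bounded by $n^{\mathcal O(1)}$, so each integer in step 4 occupies $\mathcal O(R)$ words. We apply $\mathbf Q$ as a sparse matrix plus a rank-one matrix. Step 4 then takes $\mathcal O(mR\ell)=o(n)$ bits and $\mathcal O(m\Delta R^2)=\mathcal O(nT)$ time.

Afterwards, a coloring is an array of $2n$ bits. In the actual stream, the sums in step 6 are bounded by the maximum degree $T^3$. So one group needs $\mathcal O((n/g)\log\ell)=o(n)$ bits. $\square$

## B Proofs in Section 3.2

The time $\tau_0$ is a stopping time. Given the history, the pairs that have not yet appeared are independent. Such a pair $e$ appears with sign $\sigma$ during an interval $I\subset(\tau_0,1]$ with probability
$$\frac{|I|\,p_e^\sigma}{1-\tau_0(p_e^++p_e^-)}=|I|\,p^\sigma_e\,(1+\mathcal O(\ell/n)),$$
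where $p_e^\sigma$ is its original probability of having sign $\sigma$.

Call a node $v$ *right* if $z_v=x_v$, and *wrong* otherwise. An edge $\{u,v\}$ of sign $\sigma$ casts the *vote* $\sigma z_ux_v$ at $v$. Let $X^\sigma_{v,j}$ be the sum, and $d^\sigma_{v,j}$ the number, of the votes cast at $v$ by edges of sign $\sigma$ in cell $j$.

At most $n/\ell^3+T^3$ nodes $u$ are wrong or already adjacent to $v$. So for each sign and cell, the expected numbers of votes $1$ and $-1$ at $v$ are $\gamma a_\sigma/2+\mathcal O(1/J)$ and $\gamma b_\sigma/2+\mathcal O(1/J)$.

Let $f(\sigma,j,\pm1)$ be bounded by a constant. Let $F_v$ be the sum of $f(\text{sign},\text{cell},\text{vote})$ over the edges at $v$ that arrive after $\tau_0$. Applying $1+y\le e^y$ to each pair $\{u,v\}$ gives
$$\log\mathbb Ee^{F_v}\le\frac\gamma2\sum_{\sigma,j}\Big[a_\sigma\big(e^{f(\sigma,j,1)}-1\big)+b_\sigma\big(e^{f(\sigma,j,-1)}-1\big)\Big]+\mathcal O(1).\tag{3}$$

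Finally, put $Y_v^\sigma=K_\sigma-W_v^\sigma$. Step 2 of Algorithm 2 updates it by $Y^\sigma_v\leftarrow\min\{Y^\sigma_v+\sigma z_uz_v,K_\sigma\}$, and $K_\sigma$ never decreases. By induction,
$$Y_v^\sigma(t)=\min_{\tau_0\le r\le t}\Big\{K_\sigma(r)+\sum_{\substack{\{u,v\}\text{ of sign }\sigma\\ \text{arriving in }(r,t]}}\sigma z_uz_v\Big\}.\tag{4}$$
Since $K_\sigma\ge0$ and $K_\sigma(\tau_0)=0$, the value $|Y_v^\sigma(t)|$ is at most the number of edges at $v$ after $\tau_0$.

### B.1 Proof of Lemma 3

Only $\mathcal O(n^2/\ell^3)$ pairs contain a wrong node or have already appeared. So the increments of $A_\sigma$ and $\bar A_\sigma$ over a cell have means $\gamma a_\sigma n/4+\mathcal O(n/J)$ and $\gamma b_\sigma n/4+\mathcal O(n/J)$. By Chernoff's bound, it is overwhelming that all increments are within $n/J$ of their means.

Throughout cell $j$, we then have
$$A_\sigma=\gamma a_\sigma nj/4+\mathcal O(n),\qquad \bar A_\sigma=\gamma b_\sigma nj/4+\mathcal O(n).$$
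The first claim follows because $K_\sigma(t)=\lfloor\max_{r\le t}(A_\sigma(r)-\bar A_\sigma(r))/n\rfloor$. The second follows by taking $j=J$. The third is Chernoff's bound, as in Appendix A.3. $\square$

### B.2 Proof of Proposition 3

Define
$$\bar Y_v^\sigma=\min_{i\in[J]}\Big\{\gamma\kappa_\sigma i+\sum_{j>i}X^\sigma_{v,j}-d^\sigma_{v,i}\Big\},\qquad M_v=\sum_\sigma\theta_\sigma\bar Y_v^\sigma .$$
On the event of Lemma 3, we claim that $x_vz_vY_v^\sigma(1)\ge\bar Y_v^\sigma-\mathcal O(1)$.

- If $v$ is right, the summands in (4) are the votes. The claim follows by letting $i$ be the cell of the minimizing $r$.
- If $v$ is wrong, the summands are the negatives of the votes. Taking $r=\tau_0$ gives $-Y_v^\sigma(1)\ge\sum_jX^\sigma_{v,j}\ge\bar Y_v^\sigma-\kappa_\sigma$.

Replacing $\hat\theta_\sigma$ by $\theta_\sigma$ changes $Z_v$ by $\mathcal O(T^3/J)=\mathcal O(T)$. This proves $x_vZ_v\ge M_v-\mathcal O(T)$.

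Next, bound $e^{-M_v}$ by a sum over the two minimizing indices $i_+,i_-$. For each term, apply (3) with
$$f(\sigma,j,\pm1)=\begin{cases}0,&j<i_\sigma,\\ \theta_\sigma,&j=i_\sigma,\\ \mp\theta_\sigma,&j>i_\sigma.\end{cases}$$
Since $a_\sigma(e^{-\theta_\sigma}-1)+b_\sigma(e^{\theta_\sigma}-1)=-2h_\sigma$, we obtain
$$\mathbb Ee^{-M_v}\le\sum_{i_+,i_-}\exp\Big(-\gamma\sum_\sigma\big[\theta_\sigma\kappa_\sigma i_\sigma+h_\sigma(J-i_\sigma)\big]+\mathcal O(1)\Big).$$
By (1), each bracket is at least $h_\sigma J$. Since $h_++h_-=D/2$, the sum is at most $J^2e^{-\gamma JD/2+\mathcal O(1)}=n^{-D/2}e^{\mathcal O(T)}$.

For $u\neq v$, let $M'_u$ be $M_u$ computed without the pair $\{u,v\}$. It is independent of $M_v$, and $|M'_u-M_u|=\mathcal O(1)$. Hence $\mathbb Ee^{-M_u-M_v}\le\mathcal O(1)\,\mathbb Ee^{-M_u}\,\mathbb Ee^{-M_v}$. $\square$

### B.3 Proof of Proposition 4

*Storage.* We use an elementary variable-length array; see Blandford and Blelloch (2008) for general constructions. Split the nodes into blocks of at most $J$ consecutive nodes, using $\lceil n/J\rceil$ blocks. For each block and sign, write the counters in binary, with a separator symbol after each one.

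Keep this string in a linked list with $\lceil\ell/4\rceil$ symbols per record, and take the records from a common pool. A lookup table of $o(n)$ bits counts and locates the separators of a record in constant time. A string of length $L$ then occupies $\mathcal O(\ell+L)$ bits. Reading or changing one counter takes $\mathcal O(1+L/\ell)$ time, by scanning and shifting the list.

*Size of the counters.* Fix a sign and omit it from the notation. We use the pathwise bounds below on the event of Lemma 3. There, every counter is at most $K+T^3=\mathcal O(T^3)$. If $v$ is right and $t$ lies in cell $j$, then (4) gives $W_v(t)\le\bar W_{v,j}+\mathcal O(1)$, where
$$\bar W_{v,j}=\max_{i\le j}\Big\{\gamma\kappa(j-i)-\sum_{i<k<j}X_{v,k}+d_{v,i}+d_{v,j}\Big\}.$$
Consider the function
$$\psi(\eta)=\eta\kappa+\frac a2(e^{-\eta}-1)+\frac b2(e^\eta-1).$$
It satisfies $\psi(0)=0$ and $\psi'(0)=-\kappa<0$. Fix $\eta>0$ with $\psi(\eta)<0$. By (3),
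$$\mathbb Ee^{\eta\bar W_{v,j}}\le\mathcal O(1)\sum_{i\le j}e^{\gamma(j-i)\psi(\eta)}\le C_1 .$$

Each node pair affects $\bar W_{v,j}$ for at most two nodes $v$. So Finner's inequality gives, for every node set $U$,
$$\mathbb E\exp\Big(\frac\eta2\sum_{v\in U}\bar W_{v,j}\Big)\le C_1^{|U|/2}.$$
Choose $C_2$ large. For any $J$ given blocks, the probability that each has $\sum_v\bar W_{v,j}>C_2J$ is then at most $e^{-2J^2}\le n^{-2J}$. There are at most $n^J$ choices of blocks. So it is overwhelming that, for each cell and sign, fewer than $J$ blocks exceed this bound.

*Total cost.* Call a block *heavy* in cell $j$ if it exceeds the bound or contains a wrong node. Each cell has $\mathcal O(n/\ell^3)$ heavy blocks, whose strings have length $\mathcal O(J\log\ell)$. All other strings have length $\mathcal O(J)$. The memory is therefore $\mathcal O(n)$ at all times.

An edge that meets no heavy block costs $\mathcal O(1)$ time. The other edges cost, over all $J$ cells,
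$$\mathcal O\big(J\cdot(n/\ell^3)\cdot JT^3\cdot\log\ell\big)=o(n\ell).$$
The caps rise $\mathcal O(J)$ times, and each rise costs $\mathcal O(n)$.

The values $JZ_v$ are integers of modulus $\mathcal O(JT^3)$. One scan builds their histogram, which determines the median and the number of ties. A second scan writes the output. $\square$

## C Proofs of Theorem 1 and Proposition 1

**Proof of Theorem 1.** Part (i) follows from Propositions 2 and 4. The exceptional events of Proposition 2 and Lemma 3 contribute only $n^{-\omega(1)}$ to (ii) and (iii), so we work outside them.

Both $\hat{\mathbf x}$ and $\mathbf x$ are balanced. So the misclassified nodes can be matched into pairs $(u,v)\in\mathcal V_1\times\mathcal V_2$. Each such pair has $Z_u\le Z_v$, that is,
$$x_uZ_u+x_vZ_v\le0 .$$
By Proposition 3 and Markov's inequality, a given pair satisfies this with probability at most $n^{-D}e^{\mathcal O(T)}$. A union bound proves (ii).

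Each matched pair also contains a node $w$ with $x_wZ_w\le0$. By Proposition 3, the expected number of such nodes is at most $n^{1-D/2}e^{\mathcal O(T)}$. This proves (iii). $\square$

**Proof of Proposition 1.** For (i), we adapt the swapping argument of Abbe, Bandeira and Hall (2016). Say that an edge $\{u,v\}$ of sign $\sigma$ *agrees* with a balanced vector $\mathbf x'$ if $\sigma x'_ux'_v=1$. Up to a term that does not depend on $\mathbf x'$, the log-likelihood of $\mathbf x'$ is
$$\sum_\sigma(2\theta_\sigma+o(1))\cdot\#\{\text{agreeing edges of sign }\sigma\}$$
(Wang, Wang and So, 2022, Proposition 1). Under the uniform prior, maximum likelihood minimizes the failure probability.

Fix $U_i\subset\mathcal V_i$ of size $\lfloor n/\ell^2\rfloor$, and let $U=U_1\cup U_2$. Put $k_\sigma=\lfloor\sqrt{a_\sigma b_\sigma}\,\ell/2\rfloor$. Call $v\in U$ *misleading* if, for each $\sigma$, its edges of sign $\sigma$ leaving $U$ consist of $k_\sigma$ edges that agree with $\mathbf x$ and $k_\sigma+1$ that do not.

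These events are independent. Applying Stirling's formula to the two multinomial distributions at $v$ shows that each event has probability $n^{-h_+-h_-+o(1)}=n^{-D/2+o(1)}$. Since $D\ge2$, both $U_1$ and $U_2$ contain a misleading node with probability at least $n^{2-D-o(1)}$.

Take the first misleading node in each set. This choice is independent of the edges inside $U$. So with conditional probability $1-\mathcal O(1/\ell)$, neither node has an edge inside $U$. Exchanging their labels then adds two agreeing edges of each sign, and maximum likelihood fails.

For (ii), fix the random bits. An algorithm with $S$ bits has at most $2^{S+1}$ outputs, and each is correct for at most two vectors $\mathbf x$. Hence $2^{S+2}\ge\frac12\binom n{n/2}$. $\square$

## D Proofs in Section 3.3

### D.1 Proof of Lemma 4

We have $\tilde a_\sigma\tilde b_\sigma=a_\sigma b_\sigma$ and $\tilde b_\sigma<\tilde a_\sigma<a_\sigma$. So $\tilde a_\sigma=a_\sigma e^{-t_\sigma}$ and $\tilde b_\sigma=b_\sigma e^{t_\sigma}$ for some $t_\sigma>0$. Choose $\eta\in(0,1]$ with $e^{\eta t_\sigma}\le\tilde a_\sigma/\tilde b_\sigma$ for both signs.

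Let $r_{uv}$ be the likelihood ratio of the outcome of the pair $\{u,v\}$ under the altered and the original parameters. It lies between two positive constants. Put $L_v=\prod_{w\ne v}r_{vw}$ and $\bar L=n^{-1}\sum_vL_v$. The density of $(\mathbf x,\mathcal G)$ under $\tilde{\mathbb P}$ with respect to $\mathbb P$ is
$$L=\frac4{n^2}\sum_{u\in\mathcal V_1,\,v\in\mathcal V_2}\frac{L_uL_v}{r_{uv}^2}\le C\bar L^2 .$$

Condition on $(\mathbf x,u_0,v_0)$. If $v\notin\{u_0,v_0\}$, only two pairs at $v$ are special, so $\tilde{\mathbb E}L_v=\mathcal O(1)$. If $v\in\{u_0,v_0\}$, multiplying over the pairs at $v$ gives
$$\log\tilde{\mathbb E}L_v^\eta\le\frac\ell2\sum_\sigma\Big[\tilde a_\sigma(e^{-\eta t_\sigma}-1)+\tilde b_\sigma(e^{\eta t_\sigma}-1)+\eta(a_\sigma+b_\sigma-2c_\sigma)\Big]+\mathcal O(1).$$
The first two terms in the bracket add up to $(e^{\eta t_\sigma}-1)(\tilde b_\sigma-\tilde a_\sigma e^{-\eta t_\sigma})\le0$. Hence $\tilde{\mathbb E}L_v^\eta=\mathcal O(n^{\eta\tilde D/2})=\mathcal O(n^\eta)$.

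The function $y\mapsto y^\eta$ is concave and subadditive, so $\tilde{\mathbb E}\bar L^\eta=\mathcal O(1)$. For every $A>0$, it follows that
$$\tilde{\mathbb E}f\le A\,\mathbb Ef+\tilde{\mathbb P}(L>A)\le A\,\mathbb Ef+\mathcal O(A^{-\eta/2}).$$
If $\mathbb Ef>0$, take $A=(\mathbb Ef)^{-1/2}$. Otherwise, let $A\to\infty$. $\square$

### D.2 Proof of Proposition 5

*The order.* Draw a uniform perfect matching $\Pi$ of the nodes, and call its $n/2$ pairs *couples*. Draw independent uniform signs $y_j$. Label the smaller node of couple $j$ by $y_j$ and the other node by $-y_j$. Draw $i$ uniformly from $[n/2]$, and let couple $i$ be $\{u_0,v_0\}$. This gives $(\mathbf x,u_0,v_0)$ the required law.

Split the parameter of each pair $\{u,v\}$ and sign $\sigma$ into two nonnegative rates:

| pair | early rate | late rate |
|---|---|---|
| not special | $b_\sigma$ | $(a_\sigma-b_\sigma)\mathbf 1\{\sigma x_ux_v=1\}$ |
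| special | $b_\sigma+\delta_\sigma\sigma x_ux_v$ | $c_\sigma-b_\sigma$ |

Let $\mathcal R$ contain each node pair independently with probability $\rho=(a_++a_-)\ell/n$. A pair outside $\mathcal R$ becomes an *early edge* of sign $\sigma$ with probability equal to its early rate times $\ell/(n(1-\rho))$. A pair in $\mathcal R$ becomes a *late edge* of sign $\sigma$ with probability equal to its late rate times $\ell/(n\rho)$. Averaging over $\mathcal R$ shows that the union has law $\tilde{\mathbb P}$. The stream lists the early edges and then the late edges, each in lexicographic order.

*Reduction to a test.* Fix the random bits of the algorithm. Its state $M$ after the early edges is a function of the early graph $H$ and takes at most $2^{S+1}$ values.

Reveal $\Pi$, $\mathcal R$, $i$ and all $y_j$ with $j\ne i$. Given this information, the late edges are independent of $(y_i,H)$, and a correct output determines $y_i$. Let $\mathbb P_\pm$ be the conditional law of $H$ when $y_i=\pm1$. Then
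$$\tilde{\mathbb P}(\text{fail})\ge\frac12\,\mathbb E\sum_\mu\min\{\mathbb P_+(M=\mu),\ \mathbb P_-(M=\mu)\}.\tag{5}$$
From now on, fix $\Pi$ and a set $\mathcal R$ of maximum degree at most $\ell^2$. The degree condition has probability $1-o(1)$.

*A reference law.* Let $\mathbb Q$ be the law of $H$ when every pair outside $\mathcal R$ has early rates $b_\sigma$. It depends on neither $i$ nor the signs $y_j$. Let $U_i$ be the restriction of $H$ to the pairs with exactly one endpoint in couple $i$. An edge $e$ of $U_i$ joins couple $i$ to another couple $j(e)$. We have
$$\frac{d\mathbb P_\pm}{d\mathbb Q}=\prod_{e\in U_i}\big(1\pm\zeta_ey_{j(e)}\big)\prod_{\{u,v\}}(1-\epsilon\,x_ux_v).\tag{6}$$
Here $\zeta_e$ depends only on $\Pi$ and the signed edge $e$, and $|\zeta_e|\le\zeta:=\max_\sigma\delta_\sigma/b_\sigma<1$. The second product runs over the special non-edges outside $\mathcal R$, and $\epsilon=\mathcal O(\ell/n)$ is the same for all of them.

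The sum of $x_ux_v$ over all special pairs is zero. So if $U_i$ has at most $\ell^2$ edges, the second product is $\exp(\mathcal O(\ell^2|\epsilon|+n\epsilon^2))\ge1/2$.

*The state knows little about a typical couple.* Under $\mathbb Q$, the outcomes $H_e$ are independent. Order the pairs arbitrarily. By the chain rule, the mutual information $I(M;U_i)$ is at most the sum of $I(M;H_e\mid H_{<e})$ over the pairs $e$ that $U_i$ covers. Each pair is covered at most twice, so
$$\sum_iI(M;U_i)\le2I(M;H)\le2(S+1).$$

Let $\iota=\log(\mathbb Q(U_i\mid M)/\mathbb Q(U_i))$. For uniform $i$, its mean is at most $4(S+1)/n$. Its negative part has mean at most 1, because $\mathbb Ee^{-\iota}\le1$. With $t=8+32(S+1)/n$, Markov's inequality shows that $\iota>t$ has probability at most $1/8$.

Call $U_i$ *good* if $\iota\le t$, it has at most $\ell^2$ edges, and the couples $j(e)$ are distinct. The last two conditions fail with probability $o(1)$, so $U_i$ is good with probability at least $3/4$. Hence, with probability at least $1/2$ over $(i,M)$, it is good with conditional probability at least $1/2$.

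Fix such a value $(i,\mu)$. Let $\nu$ be the law of $U_i$ under $\mathbb Q$, given that $M=\mu$ and that $U_i$ is good. Then $\nu(U)\le2e^t\mathbb Q(U_i=U)$ for every $U$. By (6),
$$\mathbb P_\pm(M=\mu)\ge\tfrac14\mathbb Q(M=\mu)F_\pm,\qquad F_\pm:=\mathbb E_{U\sim\nu}\prod_{e\in U}\big(1\pm\zeta_ey_{j(e)}\big).\tag{7}$$

*Moments of $F_\pm$.* Fix a set of at most $2\ell^2$ couples, and let $h$ be the number of them that occur as $j(e)$ for some $e\in U$. Under $\mathbb Q$, the event $h\ge k$ has probability at most $(\mathcal O(\ell^3/n))^k\le n^{-k/2}$. Put
$$k_0=\lceil2(t+1)/\ell\rceil=\mathcal O(1+S/(n\ell)).$$
Then $\nu(h\ge k_0+k)\le n^{-k/2}$ for all $k\ge1$. This gives $\mathbb E_\nu8^h\le2\cdot8^{k_0}$, and so $\mathbb E_\nu h\le k_0+1$ by Jensen's inequality.

Now average over the signs $y_j$, on which $\nu$ does not depend. Write $F_+F_-$ using two independent samples from $\nu$. A couple met by only one sample contributes the factor 1. A couple met by both contributes $1-\zeta_e\zeta_{e'}\ge1-\zeta^2$. Jensen's inequality yields
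$$\mathbb E_yF_+F_-\ge(1-\zeta^2)^{k_0+1}.$$

Similarly, write $F_\pm^3$ using three independent samples. A couple met once contributes 1, and a couple met more often contributes at most 8. Expose the samples one at a time. Each of the last two meets the couples of the earlier ones as described above, so
$$\mathbb E_yF_\pm^3\le(2\cdot8^{k_0})^2 .$$

By Cauchy–Schwarz,
$$(\mathbb E_yF_+F_-)^2\le\mathbb E_y\min\{F_+,F_-\}\cdot\mathbb E_y(F_+^3+F_-^3).$$
Therefore $\mathbb E_y\min\{F_+,F_-\}\ge e^{-\mathcal O(k_0)}$. Combining this with (5) and (7) proves the proposition. $\square$

### D.3 Proof of Theorem 2

Given $(\mathbf x,\mathcal G)$, the adversary draws the order from its conditional law in the construction of Appendix D.2. This is well defined, because every outcome of the SSBM has positive probability under $\tilde{\mathbb P}$.

Let $f(\mathbf x,\mathcal G)$ be the conditional failure probability of the algorithm under this rule. Proposition 5 gives $\tilde{\mathbb E}f\ge\exp(-\mathcal O(1+S/(n\ell)))$. By Lemma 4,
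$$\mathbb Ef\ge(\tilde{\mathbb E}f/C)^{4/\eta}\ge\exp\big(-\mathcal O(1+S/(n\ell))\big).\qquad\square$$
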